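# A Minimalist Example of Slowdown at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

At the Edge of Stability (EoS), Gradient Descent (GD) can become slower when its learning rate is raised. Liu, Zhang, Du and Zhao observed this on CIFAR-10 and left it unexplained, since the decay rate in their minimalist model does not depend on the learning rate. We prove that the slowdown occurs and determine how large it can be. In their own setting, crossing one critical learning rate raises the training time from logarithmic in the accuracy to at least linear in the input condition number. For runs that stay at the EoS, we find the exact decay rate of unclipped GD at every depth, in the limit of ill-conditioned inputs. This rate strictly decreases with the learning rate unless the large input feature is exactly irrelevant, and the worst-case slowdown equals the depth. The same bound governs local rates in wider linear networks. With one recurrent weight, the slowdown can be an arbitrarily high power of the learning rate.

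## 1 Introduction

On a quadratic loss, GD moves along the flat directions at a speed proportional to the learning rate $\eta$. One can raise $\eta$ until $\eta S=2$, where the sharpness $S$ is the largest Hessian eigenvalue. In neural networks the sharpness adapts to the learning rate. Cohen et al. (2021) found that it climbs to $2/\eta$ (*progressive sharpening*) and then stays there (*Edge of Stability*). It is therefore unclear what a larger learning rate gains.

Liu et al. (2025) study this question in a two-layer linear network of width one. Its input has an irrelevant feature of large variance $\lambda_1$ and a relevant feature of small variance $\lambda_2$. Write $\kappa=\lambda_1/\lambda_2$. They prove that, in an initial stage of training, a surrogate loss contracts by a factor between $(1-4/\kappa)^2$ and $(1-1/\kappa)^2$ per step. They conclude that the learning rate does not affect the speed of their model.

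Their experiment shows something stronger. A two-layer ReLU network at the EoS needs about 5,000 steps to pass between two loss levels at $\eta=0.1$, and about 11,000 at $\eta=0.3$. Their Section 6.2 leaves this slowdown to future work.

In this paper, we show how far independence of the learning rate extends, and what replaces it.

1. **Entering the EoS can cost a factor of order $\kappa$.** This happens with the model, algorithm and initialization set of Liu et al. (Theorem 1).
2. **Within the EoS, the worst-case slowdown is the depth.** In a width-one network of depth $D$, the loss decays like $\exp(-2\rho(\eta)t/\kappa)$ for an explicit $\rho$. If the target depends on the large feature at all, $\rho$ decreases strictly from $2$ to $2/D$ (Theorem 3 and Corollary 4). A corresponding law holds for local rates with wider layers and general data (Theorem 5).
3. **Weight sharing removes the bound.** In a three-parameter recurrent network with lag $k$, the training time at the EoS is proportional to $\eta^{k-1}$ (Corollary 4).

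## 2 Related Works

Large learning rates can accelerate logistic regression (Wu et al., 2024). For the square loss, Beneventano and Woodworth (2025) show that GD on a scalar two-layer network can be very slow at large learning rates. MacDonald and Vidal (2026) analyze the regimes below, at and above the critical learning rate near flat minima. In these works the slow mode is tied to the oscillation itself. Our slowdown concerns the learning of a separate feature, while progressive sharpening holds the run at the EoS.

Damian et al. (2023) relate GD at the EoS to a sharpness-constrained trajectory, and Cohen et al. (2025) model it by a central flow. That model already predicts, heuristically, slower progress than gradient flow. Berthier (2026) derives the central flow formally in a sharp linear valley. Triggiano (2026) proves an averaging theorem for a class of losses whose unstable direction is fixed.

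Our proof of Theorem 3 uses the energy function of Damian et al. in Berthier's scaling. Like Triggiano, we control this energy along the discrete dynamics. Our valley is curved and our learning rate varies, so we prove the required estimates directly. The quantity $\alpha^2-\beta_1^2$ used there is the standard layer imbalance (Du et al., 2018; Wang et al., 2022).

Mulayoff and Michaeli (2020) and Marion and Chizat (2024) bound the sharpness of minimizers of deep linear networks. Theorem 5 adapts their comparison of layer gains to control the other end of the spectrum. To our knowledge, the slowdown laws proved here are new.

## 3 Setup

Let $x\sim N(0,\mathrm{diag}(\lambda_1,\lambda_2))$ and $f^*(x)=wx_1+x_2$. We use two networks.

**Feed-forward network.** For depth $D=n+1\ge2$, let
$$f(x;\theta)=\alpha_1\cdots\alpha_n(\beta_1x_1+\beta_2x_2).$$
We initialize the $\alpha_i$ at a common value. GD keeps them equal, and we call that value $\alpha$. For this network we set $k=n$.

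**Recurrent network.** For an integer $k\ge1$, let
$$f(x;\theta)=\alpha\beta_1x_1+\alpha^k\beta_2x_2 .$$
This is one linear recurrent unit with recurrent weight $\alpha$. It receives $x_2$ at lag $k$ and $x_1$ at lag $1$. For this network we set $w=0$, $n=1$ and $D=2$.

In both cases the population square loss is
$$L=\underbrace{\tfrac12\lambda_1r^2}_{L_1}+\underbrace{\tfrac12\lambda_2q^2}_{L_2},\qquad r=\alpha^n\beta_1-w,\qquad q=1-\alpha^k\beta_2 .$$
With $h=\eta\lambda_1$ and $\mu=1/\kappa$, one GD step is
$$
\begin{aligned}
\alpha^+&=\alpha-h\alpha^{n-1}\beta_1r+\mu h\tfrac kn\,\alpha^{k-1}\beta_2q,\\
\beta_1^+&=\beta_1-h\alpha^nr,\\
\beta_2^+&=\beta_2+\mu h\alpha^kq .
\end{aligned}\tag{1}
$$

The model of Liu et al. is the case $n=k=1$, $w=0$. Their algorithm also truncates $\beta_1$ to $|\beta_1|\le\sqrt{10}/(6\sqrt{\lambda_1})$ after each step. (Their displayed clipping formula has a maximum, but their proofs use truncation.) We use clipping only in Theorem 1.

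## 4 Theoretical Results

Section 4.1 compares learning rates on the two sides of the EoS. Section 4.2 compares runs that are all at the EoS, and Section 4.3 treats wider networks. All proofs are in the appendix.

### 4.1 Entering the Edge of Stability

Take the model and clipped algorithm of Liu et al., with $\lambda_1\ge100$ and $\lambda_2=1/\lambda_1$. Start from the positive weights
$$\alpha(0)^2=\frac{20}{\lambda_1},\qquad \beta_1(0)^2=\frac1{1000\lambda_1},\qquad \beta_2(0)^2=\frac{3\lambda_1}{80}.\tag{2}$$
This point lies in their initialization set $\mathcal X(\eta)$ for every $\eta\in[0.055,0.1]$. Let $T_\varepsilon(\eta)$ be the least $T$ such that $L(\theta(t))\le\varepsilon L(\theta(0))$ for all $t\ge T$.

**Theorem 1 (Jump in the Training Time).** *For each $\gamma\in(0,0.02]$ there is a constant $C$, depending only on $\gamma$, such that the following hold whenever $\kappa\ge C$.*

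*(i) If $0.055\le\eta\le0.075-\gamma$, then $T_\varepsilon(\eta)\le C\log(2/\varepsilon)$ for all $\varepsilon\in(0,1)$.*

*(ii) If $0.075+\gamma\le\eta\le0.1$, then $T_\varepsilon(\eta)\ge\gamma\kappa$ for all $\varepsilon\in(0,25\gamma^2]$.*

For example, reducing the loss a hundredfold takes $O(1)$ steps at $\eta=0.055$ and at least $\kappa/50$ steps at $\eta=0.095$. Below the threshold, the fast weight $\alpha$ fits the target. Above it, stability stops $\alpha$ early, and the slow weight $\beta_2$ must finish the fit.

The point (2) lies beyond the initial stage covered by the rate theorem of Liu et al., so there is no conflict with that theorem. However, independence of $\eta$ cannot be extended to the training time over all of $\mathcal X(\eta)$.

### 4.2 Loss Decay Rate at the Edge of Stability

On the valley $r=0$, the sharpness of $L_1$ is $\lambda_1(\alpha^{2n}+nw^2\alpha^{-2})$. Define
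$$\eta_{\max}=\frac{2}{\lambda_1D|w|^{2-2/D}},$$
which is infinite when $w=0$. For $0<\eta<\eta_{\max}$, let $\alpha_*(\eta)$ be the largest positive root of
$$\eta\lambda_1\left(\alpha^{2n}+nw^2\alpha^{-2}\right)=2,\tag{3}$$
and set $\rho(\eta)=\eta\lambda_1\alpha_*(\eta)^{2k}$.

**Lemma 2.** *The function $\alpha_*$ is smooth and decreasing. Moreover:*

*(i) For the feed-forward network with $w=0$, we have $\rho\equiv2$.*

*(ii) For the feed-forward network with $w\ne0$, $\rho(\eta)$ is the unique root in $(2/D,2)$ of*
$$\rho\,(2-\rho)^{D-1}=(D-1)^{D-1}\Big(\frac{2\eta}{D\eta_{\max}}\Big)^{D}.$$
*It decreases strictly from $2$ to $2/D$ on $(0,\eta_{\max})$. For two layers,*
$$\rho(\eta)=1+\sqrt{1-(\eta\lambda_1w)^2}.$$

*(iii) For the recurrent network, $\rho(\eta)=2\,(2/(\eta\lambda_1))^{k-1}$.*

To compare learning rates from one initial point, we start at the edge for a base rate $\eta_0$ and then warm up. Fix $R>2$, and let $\mathcal E(\eta_0)$ be the set of weights with
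$$|\alpha-\alpha_*(\eta_0)|\le R\sqrt\mu,\qquad R^{-1}\sqrt\mu\le|r|\le R\sqrt\mu,\qquad R^{-1}\le q\le1-R^{-1}.$$

A *warm-up from $\eta_0$ to $\eta$*, where $\eta_0\le\eta<\eta_{\max}$, is a schedule $\eta_t=\sigma(t/\kappa)$. Here $\sigma$ is nondecreasing and $C^2$, with $\sigma(0)=\eta_0$ and $\sigma(\tau)=\eta$ for $\tau\ge\tau_0$. A constant learning rate is the case $\eta=\eta_0$.

We fix the network, $\lambda_1$, $w$, $R$, $\sigma$ and a horizon $\tau_1>\tau_0$, and let $\lambda_2\to0$. Constants may depend on the fixed quantities, but not on $\kappa$, $t$ or the initial point.

**Theorem 3 (Exact Decay Rate).** *For all sufficiently large $\kappa$, unclipped GD from any point of $\mathcal E(\eta_0)$ satisfies the following.*

*(i) (Edge of Stability) For $t\le\tau_1\kappa$,*
$$\eta_tS(\theta(t))=2+O(\kappa^{-1/2}),\qquad |r(t)|=\Theta(\kappa^{-1/2}),\qquad r(t)r(t+1)<0 .$$

*(ii) (Decay rate) For $\tau_0\kappa\le s\le t\le\tau_1\kappa$,*
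$$\frac{L_2(\theta(t))}{L_2(\theta(s))}=\big(1+O(\kappa^{-1/2})\big)\exp\Big(-2\rho(\eta)\frac{t-s}{\kappa}\Big).$$
*The full loss at the midpoint of $\theta(t)$ and $\theta(t+1)$ is $(1+O(\kappa^{-1/2}))L_2(\theta(t))$.*

*(iii) (Averaged loss) Let $N=\lceil\kappa^{3/4}\rceil$. For $\tau_0\kappa\le t\le\tau_1\kappa-N$,*
$$\frac1N\sum_{s=t}^{t+N-1}L(\theta(s))=\frac{\lambda_2}2\Big[q(t)^2+\chi\,q(t)(1-q(t))+O(\kappa^{-1/4})\Big].$$
*Here $\chi=2(D-1)/(D\rho(\eta)-2)$ for the feed-forward network, and $\chi=k$ for the recurrent network.*

We now count the steps between two loss levels, as in the CIFAR-10 experiment. Fix $0<\varepsilon_2<\varepsilon_1<e^{-\rho(\eta_0)\tau_0}/(2R)$, so that both levels are reached after the warm-up. Let $T(\eta)$ be the number of steps between the first times at which $L_2\le\frac12\lambda_2\varepsilon_1^2$ and $L_2\le\frac12\lambda_2\varepsilon_2^2$.

**Corollary 4 (Sharp Slowdown).** *We have*
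$$T(\eta)=\frac{\kappa}{\rho(\eta)}\log\frac{\varepsilon_1}{\varepsilon_2}+O(\sqrt\kappa).$$
*Compare two runs from the same point, one held at $\eta_0$ and one warmed up to $\eta>\eta_0$.*

*(i) For the feed-forward network with any $w\ne0$,*
$$1<\lim_{\kappa\to\infty}\frac{T(\eta)}{T(\eta_0)}<D .$$
*The supremum of this limit over $0<\eta_0<\eta<\eta_{\max}$ is exactly $D$.*

*(ii) For the recurrent network, the limit is $(\eta/\eta_0)^{k-1}$.*

**Why the depth appears.** Equation (3) divides a total of $2$ among the layers. The input layer takes $\rho$, and the upper layers take $2-\rho$. Since the EoS pins $\alpha$, only the input layer's share is available for learning $x_2$. A larger $\eta$ forces $\alpha$ down, so $\beta_1=w/\alpha^n$ grows in size and the upper layers take more. At $\eta_{\max}$ all $D$ shares are equal. The target $w=0$ is the only one for which the upper layers take nothing.

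### 4.3 Wider Networks and General Data

Now let $x\in\mathbb R^d$ be centered, with covariance $\Sigma$ having eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Let the target be $\mathbf w^\top x$ with $\mathbf w\neq0$. Consider the scalar-output network $W_D\cdots W_1x$, with $D=n+1\ge2$. Its first hidden width is $m<d$, and the other widths are arbitrary.

Call a global minimizer *stable* if $S\le2/\eta$. Let $\Gamma(\eta)$ be the supremum, over stable minimizers, of $\eta$ times the smallest nonzero Hessian eigenvalue. Thus linearized GD at every stable minimizer has a mode that decays no faster than $(1-\Gamma(\eta))^t$ when $\Gamma(\eta)<1$.

**Theorem 5 (Local Rates).** *Suppose that a stable minimizer exists. Then there is a largest number $\varrho=\varrho(\eta)>0$ satisfying*
$$\frac{\varrho}{\lambda_1}\Sigma+n\eta\Big(\frac{\eta\lambda_1}{\varrho}\Big)^{1/n}\Sigma^{1/2}\mathbf w\mathbf w^\top\Sigma^{1/2}\preceq2I.\tag{4}$$
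*It is nonincreasing in $\eta$ and lies in $[2/D,2]$. Furthermore,*
$$\varrho(\eta)\frac{\lambda_d}{\lambda_1}\le\Gamma(\eta)\le\varrho(\eta)\frac{\lambda_{d-m}}{\lambda_1}.$$

The two bounds agree when $\lambda_{d-m}=\lambda_d$. In that case a larger learning rate never improves the best local rate, and it worsens that rate by at most a factor $D$. No gap below $\lambda_1$ is required. If $\Sigma$ is replaced by its top component, equality in (4) becomes (3).

## 5 Connection with Existing Results

### 5.1 Connection with Gradient Flow Solution

Kreisler et al. (2023) study the sharpness $\phi$ of the minimizer reached by gradient flow. In the model of Theorem 1, gradient flow conserves $\alpha^2-\beta_1^2-\beta_2^2$. Starting from (2), it changes $\beta_2^2$ by a relative amount $O(1/\kappa)$, so $\phi=80/3+O(1/\kappa)$. The threshold $0.075$ is therefore $2/\phi$ to leading order. The training time jumps where the gradient flow solution becomes unstable.

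### 5.2 Connection with Constrained Trajectory

Liu et al. obtain the factor $(1-2/\kappa)^2$ for a projected version of GD, and observe numerically that GD matches it. Theorem 3(ii) with $n=k=1$ and $w=0$ proves this rate for unclipped GD in our regime.

The constrained trajectory does not give the average training loss. In the same model $\chi=1$, so Theorem 3(iii) gives an average of $\frac12\lambda_2q$ to leading order, whereas $L_2=\frac12\lambda_2q^2$. The average thus decays with half the exponent. For $w\ne0$, a larger learning rate also increases $\chi$, which diverges as $\eta\to\eta_{\max}$.

## 6 Discussion

The results identify two costs of a large learning rate. Entering the EoS pins a weight that could otherwise fit the data quickly. Raising the rate further reduces the share of the sharpness held by the weights that can still move.

Theorem 3 is asymptotic in $\kappa$ and starts near the edge. It does not cover the large first spike that may follow a long sharpening phase. We also do not analyze ReLU networks. The factor $2.2$ in the CIFAR-10 experiment exceeds our two-layer bound of $2$, so the model of Corollary 4(i) reproduces the effect but not its full size.

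## Appendix A. Proof of Theorem 1

The set $\mathcal X(\eta)$ of Liu et al. consists of the weights with $\alpha>0$ and
$$1.1\le\eta\lambda_1\alpha^2\le2,\qquad \max\Big\{\frac{\sqrt{6\eta\lambda_1}}{20},\frac3{20\alpha},\alpha\Big\}\le\beta_2<\frac1\alpha,\qquad \frac1{500}\le\frac{\kappa\alpha\beta_1^2}{\beta_2(1-\alpha\beta_2)}\le1 .$$
At (2) we have $\eta\lambda_1\alpha^2=20\eta$ and $\alpha\beta_2=\sqrt3/2$, and the last ratio is about $0.17$. The conditions follow by substitution.

Put $a=\sqrt{\lambda_1}\alpha$, $b=\sqrt{\lambda_1}\beta_1$ and $c=\beta_2/\sqrt{\lambda_1}$. Then $q=1-ac$, and
$$a^+=a(1-\eta b^2)+\eta cq,\qquad |b^+|=\min\{|1-\eta a^2||b|,\sqrt{10}/6\},\qquad c^+=c+\eta\mu aq.$$
Initially $a_0^2=20$, $b_0^2=10^{-3}$ and $c_0^2=3/80$. The normalized loss $\ell=2L/\lambda_2=a^2b^2+q^2$ satisfies $\ell(0)<0.04$. We always have $\eta b^2\le1/36$ and $\mu\le10^{-4}$.

Suppose that $c_0\le c\le2c_0$ and $0<q<1$. Then $0<a<1/c_0$, $a^+>0$ and $c^+\ge c$. Also
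$$q^+\ge1-(a+\eta cq)c^+=q\,(1-\eta c^2-\eta\mu a^2-\eta^2\mu acq)>0 .$$
Hence $0<q<1$ persists up to and including the first time that $c>2c_0$. Before that time, $q^+\le1-a^+c$ gives
$$q^+\le(1-\eta c_0^2)q+\eta b^2,\qquad\text{where }\eta c_0^2\ge1/500.\tag{5}$$
The update of $c$ gives
$$(c^+)^2-c^2=2\eta\mu q(1-q)+\eta^2\mu^2a^2q^2\le\mu\min\{q,1/16\}.\tag{6}$$

**Part (i).** While $c\le2c_0$, we have $\eta a^2<\eta/c_0^2\le2-\gamma$, so $|b|$ does not increase. Since $b_0^2/c_0^2<q(0)$, inequality (5) gives $q\le q(0)$. Therefore $a=(1-q)/c\ge a_0/2$, and $\eta a^2\ge5\eta>\gamma$. It follows that $|b^+|\le(1-\gamma)|b|$.

By (5), both $q(t)$ and $\ell(t)$ are then at most $C_1e^{-t/C_1}$, with $C_1$ depending only on $\gamma$. Summing (6) gives $c^2\le c_0^2+O_\gamma(\mu)$. For large $\kappa$, $c$ therefore never exceeds $2c_0$, and the decay holds for all $t$.

**Part (ii).** Let $t_1=\lfloor\gamma\kappa\rfloor$, and let $t_2\le\infty$ be the first time that $c^2>c_0^2+\gamma/8$. By (6), we have $t_1<t_2$ and
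$$c(t_1)^2\le c_0^2+\gamma/16.\tag{7}$$

We first show that $b(t_1)\ne0$. It suffices to show $\eta a^2>1$ up to time $t_1$. Initially $\eta a^2\ge3/2$. Suppose that $t\le t_1$ is the first time with $\eta a^2\le1$, and let $s<t$ be the last earlier time with $\eta a^2\ge3/2$. For $s<i<t$ we have $b(i+1)^2\le b(i)^2/4$. Hence
$$\sum_{i=s}^{t-1}\eta b(i)^2\le\frac1{36}\Big(1+\frac43\Big)=\frac7{108}.$$
Since $a^+\ge a(1-\eta b^2)$, we get $\eta a(t)^2\ge\frac32(1-\frac7{108})^2>1$, a contradiction.

Now suppose that $T_\varepsilon<\gamma\kappa$. Then $\ell(t)\le\gamma^2$ for all $t\ge t_1$. For $t_1\le t<t_2$ we have $q\le\gamma$ and $2c^2\le\eta-3\gamma/4$, so
$$\eta a^2=\frac{\eta(1-q)^2}{c^2}\ge\frac{2(1-2\gamma)}{1-7.5\gamma}\ge2+\gamma .$$
On this interval $b^2\le\gamma^2/a^2\le\gamma^2$, which is below the clipping level. Thus $|b|$ grows by a factor of at least $1+\gamma$ between consecutive times of the interval. Since $b(t_1)\neq0$, this forces $t_2<\infty$, and
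$$\sum_{t_1\le t<t_2}b(t)^2\le\gamma^2\sum_{i\ge0}(1+\gamma)^{-2i}\le1 .$$
Summing (5) now gives $\sum_{t_1\le t<t_2}q(t)\le500(\gamma+\eta)\le500$. By (6),
$$c(t_2)^2-c(t_1)^2\le500\mu.$$
By (7), the same difference exceeds $\gamma/16$. This is impossible when $\kappa\ge8000/\gamma$. ∎

## Appendix B. Proofs for Section 4.2

### B.1 Proof of Lemma 2

The function $\alpha^{2n}+nw^2\alpha^{-2}$ has derivative $2n\alpha^{2n-3}(\alpha^2-w^2\alpha^{-2n})$ and infimum $D|w|^{2-2/D}$. For $\eta<\eta_{\max}$, the largest root of (3) therefore lies where this derivative is positive. So $\alpha_*$ is smooth and decreasing, and
$$\delta_*:=\alpha_*^2-w^2\alpha_*^{-2n}>0.$$
Using (3),
$$nh\alpha_*^{2n-2}\delta_*=Dh\alpha_*^{2n}-2.\tag{8}$$

If $w=0$, then $h\alpha_*^{2n}=2$, which gives (i) and (iii).

In case (ii), equation (3) reads $2-\rho=nw^2h(h/\rho)^{1/n}$, so $\rho<2$. Equation (8) gives $\rho>2/D$. Taking $n$-th powers and using $w^{2n}(\lambda_1\eta_{\max})^D=(2/D)^D$ gives the stated equation. Its left side decreases strictly on $[2/D,2]$, from $n^n(2/D)^D$ to $0$. This gives uniqueness, monotonicity and the two limits. ∎

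### B.2 Proof of Theorem 3

Write $\tau=\mu t$ and $h=\lambda_1\sigma(\tau)$. A dot denotes a derivative in $\tau$. Throughout, $\mu$ is sufficiently small.

**Step 1: Coordinates and the limiting curve.** Let $\delta=\alpha^2-\beta_1^2$. For $\delta>0$ and any $r$, the equation
$$\alpha^2-(w+r)^2\alpha^{-2n}=\delta$$
has a unique positive root. The root is smooth in $(\delta,r)$, because the left side has positive derivative in $\alpha$. We may therefore use $(\delta,r)$ in place of $(\alpha,\beta_1)$.

Let $a(\delta)$ be the root at $r=0$, and define
$$K(\delta)=a^{2n}+nw^2a^{-2},\qquad X=hK(\delta)-2 .$$
By B.1, $K'>0$, and $X=0$ exactly when $\delta=\delta_*$.

Let $A(\tau)=\alpha_*(\sigma(\tau))^k$, which is nonincreasing. Define $b$ and $u$ by
$$\dot b=hA(1-Ab),\qquad b(0)=\beta_2(0),\qquad u=1-Ab .$$
Then $\frac1{2R}\le u(0)\le1-\frac1{2R}$, and
$$\dot u=-\dot Ab-\rho(\sigma(\tau))\,u.\tag{9}$$
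While $b>0$, equation (9) keeps $u$ positive, and hence $b$ increases. So $b\ge b(0)$ throughout. As $\rho$ is nonincreasing,
$$u(\tau)\ge u(0)e^{-\rho(\eta_0)\tau}.\tag{10}$$
Thus $b$, $u$ and $1-u$ lie between positive constants on $[0,\tau_1]$.

Call a time $t\le\tau_1/\mu$ *good* if $\alpha,\delta>0$ and
$$|X|\le\mu^{1/3},\qquad \mu^{2/3}\le|r|\le\mu^{1/3},\qquad|\beta_2-b(\tau)|\le\mu^{1/3}.$$
Time $0$ is good, and $X(0)=O(\sqrt\mu)$.

At a good time, the current and next states lie within $O(\mu^{1/3})$ of the limiting curve. They therefore lie in a fixed compact set on which $\alpha$, $\delta$, $\beta_2$ and $1-a^k\beta_2$ are bounded below by positive constants. All expansions below are uniform on this set.

Write $\xi=(\delta,\beta_2,\tau)$ and $\omega=r^2+\mu$. At a good time, $\omega\le2\mu^{1/3}|r|$.

**Step 2: The sharpness update.** Square the first two lines of (1) and subtract. The two terms $-2h\alpha^n\beta_1r$ cancel, leaving
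$$\delta^+-\delta=2\mu h\tfrac kn\alpha^k\beta_2q-h^2\alpha^{2n-2}\delta r^2+O(\mu|r|+\mu^2).$$
Since $\alpha=a(\delta)+O(|r|)$, at a good time this becomes
$$\delta^+-\delta=\mu G_0-H_0r^2+O(|r|\omega),\tag{11}$$
where
$$G_0=2h\tfrac kn\,a^k\beta_2(1-a^k\beta_2),\qquad H_0=h^2a^{2n-2}\delta .$$
In particular $\xi^+-\xi=O(\omega)$. So any fixed $C^1$ function of $\xi$ changes by $O(\omega)$ in one step.

Expanding $X^+=h(\tau+\mu)K(\delta^+)-2$ gives
$$X^+-X=\mu G-Hr^2+O(|r|\omega),\qquad G=\dot hK+hK'G_0,\quad H=hK'H_0 .\tag{12}$$
The functions $G_0,H_0,G,H$ are $C^1$ in $\xi$. Since $\dot h\ge0$, all four lie between positive constants.

**Step 3: The oscillation update.** The next residual $r^+$ is a smooth function of $(\delta,r,\beta_2,h,\mu)$. It vanishes at $r=\mu=0$. By (1), its derivative in $r$ there is $1-hK=-(1+X)$. Taylor's theorem in $(r,\mu)$ gives
$$r^+=-(1+X)r+Pr^2+\mu Q+O(|r|\omega)\tag{13}$$
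for some $C^1$ functions $P(\xi)$ and $Q(\xi)$.

We remove these two terms by setting
$$z=r+Ur^2+\mu V,\qquad U=-\frac{P}{(1+X)(2+X)},\qquad V=-\frac{Q}{2+X}.$$
These choices satisfy $P+(1+X)^2U=-(1+X)U$ and $Q+V=-(1+X)V$. Also $(r^+)^2=(1+X)^2r^2+O(|r|\omega)$, and $U,V$ change by $O(\omega)$ in one step. Hence
$$z^+=-(1+X)z+O(|r|\omega).$$
At a good time $z=r+O(\omega)=r(1+O(\mu^{1/3}))$. Therefore $z^+=-(1+X+O(\omega))z$.

Set $Y=z^2=r^2+O(|r|\omega)$. Together with (12), we obtain
$$
\begin{aligned}
X^+-X&=\mu G-HY+O(|r|\omega),\\
Y^+-Y&=2XY+O\big(Y(X^2+\omega)\big),\\
\log Y^+-\log Y&=2X+O(X^2+\omega).
\end{aligned}\tag{14}
$$

**Step 4: The energy.** Define
$$E=X^2+HY-\mu G\log(Y/\mu)+C_0\mu .$$
Since $G$ and $H$ lie between positive constants, we can fix $C_0$ so that
$$E=\Theta\big(X^2+Y+\mu+\mu|\log(Y/\mu)|\big)\quad\text{for all }Y>0.\tag{15}$$
At a good time, $X^2+\omega+|Xr|=O(E)$. Using (14), and the fact that $G$ and $H$ change by $O(\omega)$, the one-step increments are
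$$
\begin{aligned}
\Delta(X^2)&=2\mu GX-2HXY+O(\omega E),\\
\Delta(HY)&=2HXY+O(\omega E),\\
\Delta\big(\mu G\log(Y/\mu)\big)&=2\mu GX+O(\omega E).
\end{aligned}
$$
The leading terms cancel in $\Delta E$. Thus
$$E^+\le(1+C\omega)E.\tag{16}$$

**Step 5: Every time is good.** Let $t\le\tau_1/\mu$, and suppose that all earlier times are good. At those times (11) gives $\delta^+-\delta\le C\mu-r^2/C$. Summing, and using $\delta(t)>0$, we get
$$\sum_{s<t}\omega(s)=O(1).$$
Since $E(0)=O(\mu)$, inequality (16) gives $E(s)=O(\mu)$ for all $s\le t$. The constant does not depend on $t$.

By (15), $X=O(\sqrt\mu)$ and $Y=\Theta(\mu)$ at these times. By (13), $r=O(\mu^{1/3})$ also holds at time $t$, so $z=r(1+O(\mu^{1/3}))+O(\mu)$ there too. Consequently, for all $s\le t$,
$$X=O(\sqrt\mu),\qquad|r|=\Theta(\sqrt\mu),\qquad\alpha^k=A(\mu s)+O(\sqrt\mu).\tag{17}$$

Let $e(s)=\beta_2(s)-b(\mu s)$. By (1) and (17),
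$$e^+=(1-\mu hA^2)e+O(\mu^{3/2}),\qquad e(0)=0 .$$
Hence $e(t)=O(\sqrt\mu)$. This and (17) show that $t$ is good. By induction, (17) holds up to time $\tau_1/\mu$, and
$$q(t)=u(\mu t)+O(\sqrt\mu).\tag{18}$$

**Step 6: Conclusions.** In the full parameter space,
$$\nabla^2L=\lambda_1\nabla r\nabla r^\top+O(|r|+\mu),\qquad\|\nabla r\|^2=\alpha^{2n}+n\alpha^{2n-2}\beta_1^2=K(\delta)+O(|r|).$$
Thus $\eta_tS=2+X+O(\sqrt\mu)$. Equations (13) and (17) give $r^+=-r+O(\mu)$. This proves (i).

After the warm-up, (9) reads $\dot u=-\rho(\eta)u$. Equations (10) and (18) then give the rate in (ii). Each step has length $O(\sqrt\mu)$. So at the midpoint the two residuals are $\frac12(r+r^+)+O(\mu)=O(\mu)$ and $q+O(\sqrt\mu)$. This proves the rest of (ii).

For (iii), sum (12) over the window of $N$ steps. The left side telescopes to $O(\sqrt\mu)$. On the window $\dot h=0$, and $\xi$ and $q$ vary by $O(\mu^{1/4})$. Therefore
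$$\frac1N\sum_{s=t}^{t+N-1}r(s)^2=\mu\frac{G_0}{H_0}+O(\mu^{5/4}),$$
with $G_0$ and $H_0$ evaluated at time $t$. By (8) and (17),
$$\frac{G_0}{H_0}=\frac{2k}{Dh\alpha_*^{2n}-2}\,q(t)(1-q(t))+O(\sqrt\mu).$$
The coefficient equals $\chi$ for both networks. Adding $L_2$ proves (iii). ∎

### B.3 Proof of Corollary 4

Take $\tau_1=\tau_0+\rho(\eta)^{-1}\log(2/\varepsilon_2)$. By (10), $u$ exceeds $\varepsilon_1$ by a fixed margin on $[0,\tau_0]$. Afterwards it decays exponentially at rate $\rho(\eta)$. It therefore crosses $\varepsilon_1$ and $\varepsilon_2$ before $\tau_1$, at times that differ by $\rho(\eta)^{-1}\log(\varepsilon_1/\varepsilon_2)$.

By (18), the first hitting times for $q$ equal $\kappa$ times those for $u$, up to $O(\sqrt\kappa)$. This gives the formula for $T$. Hence $T(\eta)/T(\eta_0)\to\rho(\eta_0)/\rho(\eta)$, and Lemma 2 gives both claims. ∎

## Appendix C. Proof of Theorem 5

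**The Hessian at a minimizer.** Let $J$ be the Jacobian of the end-to-end vector $(W_D\cdots W_1)^\top$ with respect to the weights. At a global minimizer the Hessian is $J^\top\Sigma J$. Its nonzero eigenvalues are those of $\Sigma^{1/2}JJ^\top\Sigma^{1/2}$.

Put $A_l=\|W_D\cdots W_{l+1}\|$ and $B_l=W_{l-1}\cdots W_1$, with $A_D=1$ and $B_1=I$. Since $\mathbf w\ne0$, every $A_l$ is positive. Write $g=A_1^2$. Differentiating layer by layer gives
$$v^\top JJ^\top v=g\|v\|^2+\sum_{l=2}^DA_l^2\|B_lv\|^2.\tag{19}$$
In particular, $JJ^\top$ is positive definite.

For $l\ge2$ we have $|\mathbf w^\top v|\le A_{l-1}\|B_lv\|$. The AM–GM inequality gives $\sum_{l=2}^DA_l^2/A_{l-1}^2\ge ng^{-1/n}$. Therefore
$$JJ^\top\succeq gI+ng^{-1/n}\mathbf w\mathbf w^\top.\tag{20}$$
Equality is attained for every $g>0$. To attain it, use one unit per layer, with input weights $\mathbf w/\sqrt g$ and upper weights $g^{1/(2n)}$, and set all other weights to zero.

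It follows that a stable minimizer with a given $g$ exists exactly when $\varrho=\eta\lambda_1g$ satisfies (4). These values of $\varrho$ form a nonempty compact subset of $(0,2]$, so there is a largest one. For fixed $\varrho$, the left side of (4) increases with $\eta$. Hence $\varrho(\eta)$ is nonincreasing.

**The bound $\varrho\ge2/D$.** On a unit vector, the quadratic form on the left of (4) is
$$\varphi(\varrho)=s\varrho+n\zeta\varrho^{-1/n}$$
for some $s\le1$ and $\zeta\ge0$. Suppose that some $\varrho_1<2/D$ satisfies (4).

If $\varphi(2/D)>2$, then $\zeta>(2/D)^{1+1/n}$. This makes $\varphi'=s-\zeta\varrho^{-1-1/n}$ negative on $(0,2/D]$. Then $\varphi(\varrho_1)>2$, a contradiction. So $\varphi(2/D)\le2$ for every unit vector, and $2/D$ also satisfies (4).

**The bounds on $\Gamma$.** Take the minimizer attaining equality in (20) with $g=\varrho(\eta)/(\eta\lambda_1)$. It is stable, and its smallest nonzero eigenvalue is at least $g\lambda_d$. This gives the lower bound.

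For the upper bound, take any stable minimizer. Since $W_1$ has rank at most $m$, the span of the last $m+1$ eigenvectors of $\Sigma$ contains a unit vector $v$ with $W_1\Sigma^{1/2}v=0$. By (19),
$$v^\top\Sigma^{1/2}JJ^\top\Sigma^{1/2}v=g\,v^\top\Sigma v\le g\lambda_{d-m}.$$
Stability gives $\eta g\le\varrho(\eta)/\lambda_1$, which completes the proof. ∎
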